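# How Long Can a Rank Chatter? A Square-Root Law for Birth and Death of Low-Rank Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive low-rank representation dynamics (ALRD) alternates gradient rotations of a subspace with jumps that add or remove one Ritz vector. Its existing theory trusts a jump only when the subspace is already accurate. We determine what the jumps do from an arbitrary subspace with no rotation at all. With hysteresis $h$, they stop after $O((r_0+r^*)/\sqrt h)$ moves, where $r_0$ and $r^*$ are the initial and optimal ranks. They stop at rank $r^*$ unless an eigenvalue lies in the hysteresis window. The bound is independent of the dimension, norm and eigengaps of the covariance, and its order is attained. The proof uses the phase of a complex determinant as a Lyapunov function. The law extends to sampled and drifting covariances, and it survives interleaving with Oja's flow. ALRD's own gradient step breaks it: the population algorithm converges from every start, but can need order $1/h$ jumps.

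## 1 Introduction

Can a learner find the right dimension without ever rotating its subspace? The ALRD algorithm of Anonymous (2026), called *the source* below, appends the strongest residual direction when it is worth its price and deletes the weakest active direction when it is not. Its maintenance theorem makes these decisions inside a small tube around the optimal subspace. Guard intervals and gradient steps return the state to a tube after each jump.

One ablation in the source suggests that the tube is not what makes the rank correct. Switching off the gradient step multiplies the orientation error by five, yet leaves the rank error and the number of switches unchanged.

Far from the optimum, a birth can expose a weak active direction, and deleting that direction can expose a strong residual one. The rank then oscillates, or *chatters*, although the data are fixed. We ask where this ends and how long it can last.

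We prove the following.

- **A global square-root law.** Jumps alone terminate after $O((r_0+r^*)/\sqrt h)$ moves. The constants are explicit, and a lower bound matches the order.
- **Its extensions.** The law tolerates sampling error and charges drift by its total variation. A spectral margin can replace hysteresis altogether.
- **A separation between orientation rules.** The worst case stays at order $h^{-1/2}$ under Oja's flow. It is of order $h^{-1}$ under the source's gradient step.

**Related work.** The closest result is the source's switching certificate, its equation (7). That bound is of order $1/h$ and assumes that every jump lowers the energy, which can fail (Section 2). Hespanha et al. (2000) bound hysteretic switching by the variation of the monitored signals. Woodruff & Zhou (2026) bound the movement of a fixed-rank approximation as data arrive. In our problem the switches themselves generate further switches.

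A jump is a partial block Jacobi step, but convergence theory for cyclic block Jacobi methods uses sweeps through all off-diagonal blocks (Hari & Begović Kovač, 2017). Counting eigenvalues by the phase of a determinant goes back to Krein (1953); what is new here is a determinant that is monotone under both jumps. Our $1/h$ example reduces to the edge-of-stability oscillator of Damian et al. (2023), and we borrow their conserved quantity.

## 2 The jump process

Let $\Sigma\succeq0$ act on $\mathbb R^p$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. For noise $s>0$, information weight $\beta\ge0$ and rank price $\gamma>0$, the source assigns to an orthonormal $p\times r$ frame $V$ the energy

$$\mathcal E(V)=\operatorname{tr}\Sigma-\operatorname{tr}\big[V^\top\Sigma^2V(V^\top\Sigma V+sI)^{-1}\big]-\tfrac\beta2\log\det(I+V^\top\Sigma V/s)+\gamma r .$$

A mode has benefit $b(\lambda)=\lambda^2/(\lambda+s)+\frac\beta2\log(1+\lambda/s)$. This function is increasing and has Lipschitz constant $L_b=1+\beta/(2s)$. For hysteresis $0\le h<\gamma$, put

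$$\lambda_c=b^{-1}(\gamma),\qquad \lambda_\pm=b^{-1}(\gamma\pm h),\qquad w=\lambda_+-\lambda_-\ge 2h/L_b .$$

We call $[\lambda_-,\lambda_+]$ the *window*. The optimum is the leading eigenspace of dimension $r^*=\#\{i:\lambda_i>\lambda_c\}$ (source, Theorem 3.1).

Identify $V$ with its span, with projector $P$ and $Q=I-P$. On $V\oplus V^\perp$ write

$$\Sigma=\begin{pmatrix}\Sigma_1&R^\top\\R&\Sigma_2\end{pmatrix}.$$

A **birth** moves a top eigenvector of $\Sigma_2$ into $V$, provided its eigenvalue exceeds $\lambda_+$. A **death** moves a bottom eigenvector of $\Sigma_1$ out of $V$, provided its eigenvalue is below $\lambda_-$. This eigenvalue is the *value* of the jump. A *run* is any sequence of jumps on a fixed matrix, with conflicts and ties resolved arbitrarily. A state is *settled* if it admits no jump. Unmarked matrix norms are operator norms.

The energy does not control runs. Take $\Sigma=\operatorname{diag}(\ell,0)$ and a line with Rayleigh quotient $\theta\in(0,\lambda_-)$. Its death raises $\mathcal E$ by at least $\ell\theta/(\theta+s)-\gamma$, which is unbounded in $\ell$.

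## 3 Where the jumps stop

**Proposition 3.1 (Settled states).** *A settled state of rank $r$ has $\lambda_r\ge\lambda_-$ and $\lambda_{r+1}\le\lambda_+$, whenever these eigenvalues exist. If the window contains no eigenvalue, then $r=r^*$. If also $0<r<p$, the largest principal angle $\Theta$ to the optimum satisfies*

$$\sin^2\Theta\le\frac12+\frac{w}{2(\lambda_r-\lambda_{r+1})}.$$

This is elementary. For $w=0$, the angle bound is the familiar $\pi/4$ estimate of Davis & Kahan (1970). It shows that the rank can be certified while the orientation error is large.

In particular, suppose $\|\widehat\Sigma-\Sigma\|\le\epsilon$ and $\min_i|b(\lambda_i)-\gamma|>h+L_b\epsilon$. By Weyl's inequality, every state settled for $\widehat\Sigma$ has rank $r^*$. A check that repeats jumps until the state settles therefore needs no tube, guard or drift bound. What remains is its cost.

## 4 How long the jumps last

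**Theorem 4.1 (Square-root law).** *Let $h>0$. For every $\Sigma\succeq0$, every run of $T$ jumps from rank $r_0$ to rank $r_T$ satisfies*

$$T\le r_T-r_0+\frac{\pi(r_0+r_T)}{\arccos(\lambda_-/\lambda_+)},\qquad r_T\le r_0+r^*. \tag{1}$$

Since $\arccos(1-x)\ge\sqrt{2x}$, the fraction is at most $\frac\pi2(r_0+r_T)\sqrt{L_b\lambda_+/h}$.

### 4.1 The phase that must decrease

The obvious potential is $\operatorname{tr}P(\Sigma-\bar\lambda I)$, where $\bar\lambda=(\lambda_++\lambda_-)/2$. It gains more than $w/2$ per jump and gives only order $1/w$. To do better, set

$$\alpha=\arccos(\lambda_-/\lambda_+),\qquad\tau=\tan(\alpha/2),\qquad A=\Sigma-\lambda_+I,$$

$$X_P=A-2QAQ+i\tau\Sigma,\qquad\Psi(P)=\arg\det X_P. \tag{2}$$

The continuous branch of the argument is specified in Appendix A.2.

**Lemma 4.2 (Phase descent).** *Let $\Sigma\succ0$, and let $0<\lambda_-<\lambda_+$ be any two levels.*

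1. *Moving an eigenvector of $\Sigma_2$ with eigenvalue at least $\lambda_+$ into $V$ does not increase $\Psi$.*
2. *Moving an eigenvector of $\Sigma_1$ with eigenvalue $\theta\le\lambda_+$ out of $V$ does not increase $\Psi$. If $\theta\le\lambda_-$, it lowers $\Psi$ by at least $2\alpha$.*
3. *At rank $r$, $|\Psi(P)-\Psi(0)|\le\pi r$ and $|\Psi(P)-\Psi(I)|\le\pi(p-r)$.*

Each death thus spends an angle of order $\sqrt{w/\lambda_+}$ from a budget of $\pi(r_0+r_T)$. Because the levels are arbitrary, the lemma has two further consequences.

**Corollary 4.3 (No hysteresis).** *Let $h=0$, $0<r^*<p$ and $g=\min_i|\lambda_i-\lambda_c|>0$. Every run has at most $\pi(r_0+r^*)\sqrt{\|\Sigma\|/g}$ jumps, and every maximal run ends at rank $r^*$.*

**Corollary 4.4 (Eigenvalue enclosure).** *Start from any subspace of dimension $k-1$, where $1\le k\le p$. Ignoring the thresholds, perform $n$ rounds of one birth followed by one death. Let $\overline\theta$ be the least birth value and $\underline\theta$ the greatest death value. Then*

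$$\underline\theta\le\lambda_k\le\overline\theta,\qquad \overline\theta-\underline\theta\le\frac{\pi^2(k-1)^2}{2n^2}\,\overline\theta .$$

These rounds alternate between the two Courant–Fischer formulas for $\lambda_k$. The rate $n^{-2}$ requires no gap and no random start. It does not give a faster eigensolver, since each birth already solves an extremal eigenproblem.

### 4.2 From one matrix to a stream

**Theorem 4.5 (Sampling and drift).** *Let $h>0$. In block $k$, make any number of jumps computed from $\widehat\Sigma_k\succeq0$, with no orientation steps. Suppose $\|\widehat\Sigma_k-\Sigma_k\|\le w/128$ for covariances $\Sigma_k$. Let $\bar r$ be the largest rank visited and $\mathcal V=\sum_k\|\Sigma_{k+1}-\Sigma_k\|$. The total number of jumps satisfies*

$$T\le\bar r\Big(15\sqrt{\bar\lambda/w}+64\,\mathcal V/w\Big).$$

Fresh sampling error in every block adds no term that grows with the horizon. By Section 3, the same bound counts the checks that find a wrong rank in blocks whose margin exceeds $h+L_bw/128$.

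If deaths have priority over births, then $\bar r\le\max\{r_0,1+\max_k\#\{i:\lambda_i(\widehat\Sigma_k)\ge\lambda_-\}\}$. The drift term is necessary, as one sees by sweeping a multiple of $I_{\bar r}$ back and forth across the window. The first term is necessary too.

**Proposition 4.6 (Matching lower bound).** *Let $0<\delta\le1/100$, and let $\Sigma$ be the direct sum of $r$ copies of $\operatorname{diag}(2,1,0)$. There is a rank-$r$ state from which, for every window inside $[1-\delta,1+\delta]$, some run has at least $r/(6\sqrt\delta)$ jumps. If $\lambda_-=\lambda_+=1$, some run is infinite.*

For the window $[1+\delta/2,1+\delta]$, the upper bound (1) is at most $2\pi r\sqrt{(1+\delta)/\delta}$. The choice $\lambda_\pm=1+\delta$ similarly matches Corollary 4.3.

## 5 Rotation and breakdown

We now restore orientation updates on a fixed covariance. Let $h>0$ and $L=\max\{\|\Sigma\|,\lambda_+\}$. The subspace form of Oja's (1982) flow is $V\mapsto\operatorname{span}(e^{t\Sigma}V)$.

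**Theorem 5.1 (Oja's flow preserves the law).** *Interleave jumps with Oja's flow for arbitrary nonnegative durations. Then*

$$T\le r_T-r_0+\pi(r_0+r_T)\sqrt{L/w}.$$

The source's Algorithm 1 instead applies $V\mapsto\operatorname{polar}(V-\eta\operatorname{grad}\mathcal E(V))$ in each block, after at most one jump.

**Theorem 5.2 (The energy gradient breaks the law).** *Run that algorithm with $\widehat\Sigma_k\equiv\Sigma$.*

1. *Put $\Lambda=(2L+\beta)/s+1/2$ and let $0<\eta\le1/(2L\Lambda)$. For every initial state, check period and choice of finite guards, there are at most $2\sum_i|\lambda_i-\bar\lambda|/w$ jumps. If the window contains no eigenvalue, the state converges to the optimum.*
2. *There are a covariance on $\mathbb R^5$ and constants $s,\beta,c,C_0>0$ with the following property. For every small $h$, take $\gamma=b(1)+2h$, $\eta=C_0h$, check period one and no guards. The window contains no eigenvalue, yet from some rank-two state the algorithm makes at least $c/h$ jumps between ranks two and three.*

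Near a state that chatters weakly, a birth followed by a death multiplies the oscillation by a gain $\varrho$. At the critical value $\varrho=1$, both the jumps and Oja's flow reduce the gain. The energy gradient can raise it, and so keeps the oscillation alive. Appendix A contains all proofs.

## 6 Diagnostics

**The source's ablation.** Its Table 5 reports rank error $.178$ and seven switches both with and without Grassmann adaptation. The orientation errors are $.080$ and $.422$. Proposition 3.1 offers a mechanism for this, although we do not claim that the experiment meets our noise hypothesis.

**A burst of chatter.** For $\operatorname{diag}(2,1,0)$, the jump values are $1\pm d_t$, where $d_t$ obeys the exact recurrence (5) below. Starting from $x_0=0.6$ and $d_0=0.01$ gives

$$10^3d_t\approx10,\ 16,\ 24,\ 30,\ 32,\ 29,\ 22,\ 15,\ 10,\ 6.$$

The apparent evidence for a rank change triples and then fades, with no change in the data.

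## 7 Discussion

The source's tube ensures that every jump points toward $r^*$. Without the tube, individual jumps may point away, but their number is bounded and the final rank is still correct.

Our bounds are sharp in order, and we do not determine the best constants. Theorem 4.5 has no orientation steps, and Section 5 has no sampling error. The $1/h$ example uses a step size proportional to $h$, so it makes no claim about a fixed step size as $h\to0$.

## 8 Conclusion

Birth and death form a globally terminating rank selector on their own, with worst-case cost of order rank over $\sqrt h$. Rotation is still needed for an accurate subspace. The choice of rotation determines whether the square-root cost is kept.

**AI use statement.** This paper was written by an AI system. No computer experiments were run.

## A Proofs

### A.1 Settled states

A settled state has $\Sigma_1\succeq\lambda_-I$ and $\Sigma_2\preceq\lambda_+I$. Courant–Fischer gives the rank claims of Proposition 3.1.

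If $\Theta>\pi/4$, the CS decomposition supplies a unit vector $e$ in the optimum and a unit vector $e'$ orthogonal to it, with

$$x=e\cos\Theta+e'\sin\Theta\in V,\qquad z=-e\sin\Theta+e'\cos\Theta\in V^\perp .$$

Since $e^\top\Sigma e'=0$ and $\cos2\Theta<0$,

$$-w\le x^\top\Sigma x-z^\top\Sigma z=\cos2\Theta\,(e^\top\Sigma e-e'^\top\Sigma e')\le(\lambda_r-\lambda_{r+1})\cos2\Theta .$$

This is the angle bound. For $\Theta\le\pi/4$ it is trivial. ∎

### A.2 Phase descent

Let $X=B+iC$ with $B,C$ real symmetric and $C\succ0$. Define $\operatorname{Arg}X=\sum_j\arg(x_j+i)$, where the $x_j$ are the eigenvalues of $C^{-1/2}BC^{-1/2}$ and each term lies in $(0,\pi)$. This is a continuous branch of $\arg\det$ on a convex set. We take $\Psi(P)=\operatorname{Arg}X_P$ and use three facts.

**(F1)** If $B'-B$ has at most $n$ positive eigenvalues, then $\operatorname{Arg}(B+iC)-\operatorname{Arg}(B'+iC)\le n\pi$. Indeed, Weyl's inequality gives $x'_{j+n}\le x_j$ in decreasing order, and $\arg(x+i)$ decreases in $x$.

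**(F2)** $\operatorname{Im}(-X^{-1})=X^{-*}CX^{-1}\succ0$, and $\|X^{-1}\|\le1/\lambda_{\min}(C)$.

**(F3)** Let $u$ be a real unit vector, $X^\circ$ the compression of $X$ to $u^\perp$, and $\sigma=1/(u^\top X^{-1}u)$ its Schur complement. Then $\operatorname{Im}\sigma>0$ by (F2), and $\operatorname{Arg}X=\operatorname{Arg}X^\circ+\arg\sigma$. Both sides are continuous, agree modulo $2\pi$, and agree at $X=iI$.

*Part 1.* Moving $u$ with eigenvalue $\theta\ge\lambda_+$ into $V$ adds $2(\theta-\lambda_+)uu^\top\succeq0$ to $\operatorname{Re}X_P$. Apply (F1) with $n=0$.

*Part 2.* Let $P'=P-uu^\top$ and write $\Sigma u=\theta u+v$ with $v\in V^\perp$. Put $\kappa=1+i\tau$, so that $\arg\kappa^2=\alpha$. The matrices $X_P$ and $X_{P'}$ have the same compression $X^\circ$ to $u^\perp$, and

$$X_Pu=(\kappa\theta-\lambda_+)u+\kappa v,\qquad X_{P'}u=(\lambda_+-\bar\kappa\theta)u-\bar\kappa v .$$

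Set $\mu=-v^\top(X^\circ)^{-1}v$ and $q=(\kappa\theta-\lambda_+)/\kappa^2$. By (F2), $\operatorname{Im}\mu\ge0$. The two Schur complements are

$$\sigma=\kappa^2(\mu+q),\qquad\sigma'=\bar\kappa^2(\mu-\bar q).$$

From $\lambda_+\cos\alpha=\lambda_-$ and $\lambda_+\sin\alpha=\tau(\lambda_++\lambda_-)$ we obtain

$$|\kappa|^2q=(\theta-\lambda_-)+i\tau(\lambda_++\lambda_--\theta).$$

Thus $\mu+q$ and $\mu-\bar q$ have a common imaginary part $y\ge\operatorname{Im}q>0$. These two numbers, together with $\sigma$ and $\sigma'$, all have arguments in $(0,\pi)$. No multiple of $2\pi$ can therefore arise, and (F3) gives

$$\Psi(P)-\Psi(P')=2\alpha+\arg(\mu+q)-\arg(\mu-\bar q). \tag{3}$$

If $\theta\le\lambda_-$, then $\operatorname{Re}q\le0$. The point $\mu+q$ lies weakly to the left of $\mu-\bar q$, so (3) is at least $2\alpha$.

If $\lambda_-<\theta\le\lambda_+$, the two points bound a horizontal segment of length $2\operatorname{Re}q$ at height $y$. It subtends at the origin an angle of at most

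$$2\arctan\frac{\operatorname{Re}q}{\operatorname{Im}q}\le2\arctan\frac{w}{\tau\lambda_-}=2\alpha .$$

So (3) is nonnegative.

*Part 3.* The quadratic form $X_P-X_0=2(A-QAQ)$ vanishes on $V^\perp$. It therefore has at most $r$ eigenvalues of each sign. Also $X_P-X_I=-2QAQ$ has rank at most $p-r$. Apply (F1) in both directions. ∎

### A.3 Proof of Theorem 4.1 and its corollaries

Let $\Sigma\succeq0$ and $0\le\lambda_-<\lambda_+$. Consider any sequence of births with values at least $\lambda_+$ and deaths with values at most $\lambda_+$. Then

$$\#\{\text{deaths with value}\le\lambda_-\}\le\frac{\pi\min\{r_0+r_T,\ 2p-r_0-r_T\}}{2\arccos(\lambda_-/\lambda_+)}. \tag{4}$$

To see this, add $\varepsilon I$ to $\Sigma$ and $\varepsilon$ to both levels. The sequence of subspaces is unchanged. Telescope Lemma 4.2 and let $\varepsilon\downarrow0$.

*Theorem 4.1.* A run with $n$ deaths has $T=2n+r_T-r_0$, so (4) gives the first inequality. For the second, consider the rank plus the number of eigenvalues of $\Sigma_2$ above $\lambda_+$. A birth preserves this quantity. By interlacing, a death cannot increase it, and it starts at most $r_0+r^*$. ∎

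*Corollary 4.3.* By interlacing, a death from rank above $r^*$ has value at most $\lambda_c-g$. Count these deaths by (4) with levels $\lambda_c-g$ and $\lambda_c$.

A birth from rank below $r^*$ has value at least $\lambda_c+g$. Passing to $\|\Sigma\|I-\Sigma$ and $V^\perp$ exchanges births and deaths. Count these births by (4) with levels $\|\Sigma\|-\lambda_c-g$ and $\|\Sigma\|-\lambda_c$, using the second entry of the minimum. The jumps toward $r^*$ therefore number at most

$$\frac\pi2(r_0+r_T)\frac{\sqrt{\lambda_c}+\sqrt{\|\Sigma\|-\lambda_c}}{\sqrt{2g}}\le\frac\pi2(r_0+r_T)\sqrt{\|\Sigma\|/g}.$$

The jumps away from $r^*$ exceed those toward it by $|r_T-r^*|-|r_0-r^*|$. Hence every run is finite. A maximal run has $r_T=r^*$ by Proposition 3.1, so at least half its jumps point toward $r^*$. ∎

*Corollary 4.4.* The enclosure is Courant–Fischer. If $\underline\theta<\overline\theta$, apply (4) with these two levels to get $\arccos(\underline\theta/\overline\theta)\le\pi(k-1)/n$. Then use $1-\cos x\le x^2/2$. ∎

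### A.4 Sampling and drift

Let $\Psi_\Sigma$ be the phase for $\Sigma+\bar\lambda I$ with levels $\lambda_\pm+\bar\lambda$. Now $\tau^2=w/(4\bar\lambda)\le1/2$, and (F2) gives $\|X_P^{-1}\|\le1/(\tau\bar\lambda)=4\tau/w$. A death computed from $\Sigma$ lowers $\Psi_\Sigma$ by at least $4\arctan\tau\ge\pi\tau$.

Take nested projectors $P,P'$ whose ranks differ by $j$, and vary $\Sigma$ in a symmetric direction $E$. Then $\dot X_P=E-2QEQ+i\tau E$ has norm at most $3\|E\|$. The matrix $X_P^{-1}-X_{P'}^{-1}$ has rank at most $2j$, and $\dot X_P-\dot X_{P'}$ has trace norm at most $4j\|E\|$. Consequently,

$$\big|\operatorname{tr}(X_P^{-1}\dot X_P-X_{P'}^{-1}\dot X_{P'})\big|\le2j\cdot\frac{8\tau}w\cdot3\|E\|+\frac{4\tau}w\cdot4j\|E\|=\frac{64j\tau}w\|E\| .$$

So $\Sigma\mapsto\Psi_\Sigma(P)-\Psi_\Sigma(P')$ is $(64j\tau/w)$-Lipschitz on the positive semidefinite cone.

With $j=1$, replacing $\widehat\Sigma_k$ by $\Sigma_k$ changes the decrement of a jump by at most $\tau/2$. With $P'=0$, drift changes $\Psi_{\Sigma_k}(P)-\Psi_{\Sigma_k}(0)$ by at most $64\bar r\tau\mathcal V/w$ in total. This difference always lies in $[-\pi\bar r,\pi\bar r]$, and there are at least $(T-\bar r)/2$ deaths. Therefore

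$$\frac{\pi\tau}2(T-\bar r)-\frac\tau2T\le2\pi\bar r+\frac{64\bar r\tau\mathcal V}w .$$

Since $(\pi-1)/2>1$, we get $T\le\bar r\big(\pi/2+4\pi\sqrt{\bar\lambda/w}+64\mathcal V/w\big)$. Theorem 4.5 follows from $\bar\lambda/w\ge1/2$. ∎

### A.5 The lower bound

Take $r=1$ and $A_0=\Sigma-I=\operatorname{diag}(1,0,-1)$. Let the state be spanned by a unit vector $v$ with no zero coordinate and $x=v^\top A_0v>0$. The compression of $A_0$ to $v^\perp$ has characteristic polynomial

$$v^\top\operatorname{adj}(tI-A_0)v=t^2+xt-v_2^2 .$$

Its roots are $d>0$ and $-x'$, where $x'=x+d$ and $dx'=v_2^2$. Let $u,n$ be the corresponding unit eigenvectors. Neither root is $0$ or $\pm1$, so $n\propto(A_0+x'I)^{-1}v$ has no zero coordinate.

Evaluate the squared norm and the $A_0$-form of $e_2-v_2v=u_2u+n_2n$. This gives $1-v_2^2=u_2^2+n_2^2$ and $xv_2^2=du_2^2-x'n_2^2$. Hence

$$n_2^2=d(1-x'^2)/(x'+d).$$

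The birth has value $1+d$ and leads to the plane $n^\perp$. Since $-A_0$ is $A_0$ with two coordinates exchanged, the same calculation applies to $n$ and describes the next death. The jump values are thus $1+(-1)^td_t$, with every $d_t>0$ and

$$x_{t+1}=x_t+d_t,\qquad\frac{d_{t+1}}{d_t}=\frac{1-x_{t+1}^2}{(x_{t+1}+d_t)(x_{t+1}+d_{t+1})}. \tag{5}$$

For $\lambda_\pm=1$ this run is infinite.

Choose $x_0=1/\sqrt2$ and $d_0=2\delta$. This is possible because $v_2^2=d_0(x_0+d_0)<1-x_0$. By (5), $d_t$ decreases. With $z=x_0+2\delta(t+2)$, convexity gives

$$d_{t+1}/d_t\ge z^{-2}-1\ge1-12\delta(t+2).$$

Summing, $d_t\ge2\delta(1-6\delta t(t+3))>\delta$ for $0\le t\le1/(6\sqrt\delta)$. All these jumps are admissible.

For general $r$, use this state in each summand and break ties within summands. Each summand follows its own orbit, and the run continues while any of them can jump. ∎

### A.6 Oja's flow

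Add $(2L-\lambda_+)I$ to $\Sigma$ and shift both levels equally. This changes neither the jumps nor the flow. In the shifted notation, $\lambda_+=2L$, $\alpha\ge\sqrt{w/L}$, and

$$\tfrac12\lambda_+I\preceq\Sigma\preceq(\lambda_-+\tfrac12\lambda_+)I. \tag{6}$$

By Lemma 4.2, it suffices to prove $\dot\Psi\le0$ along the flow.

Let $N$ be an orthonormal frame of $V^\perp$. Along a tangent direction $\dot V=NG$, $\dot N=-VG^\top$, we have

$$\dot\Sigma_1=G^\top R+R^\top G,\quad\dot\Sigma_2=-GR^\top-RG^\top,\quad\dot R=\Sigma_2G-G\Sigma_1. \tag{7}$$

Oja's flow has $G=R$. Put $\phi=\alpha/2$ and $z=\lambda_+/\kappa$. Congruence by the constant matrix $\operatorname{diag}(|\kappa|^{1/2}\kappa^{-1}I,|\kappa|^{-1/2}I)$ turns $X_P$ into

$$Z=\Delta+O,\qquad\Delta=e^{-i\phi}\begin{pmatrix}\Sigma_1-zI&0\\0&\bar zI-\Sigma_2\end{pmatrix},\qquad O=\begin{pmatrix}0&R^\top\\R&0\end{pmatrix}.$$

By (6),

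$$\operatorname{Im}Z=\sin\phi\,\operatorname{diag}\big((\lambda_++\lambda_-)I-\Sigma_1,\ \Sigma_2\big)\succeq\tfrac12\lambda_+\sin\phi\,I .$$

Equation (7) gives $\dot\Delta=2e^{-i\phi}O^2$ and $\dot O=(\bar z-z)O-e^{i\phi}(\Delta O+O\Delta)$. Thus

$$\dot Z=4\cos\phi\,O^2+i\lambda_+\sin\alpha\,O-e^{i\phi}(ZO+OZ).$$

Set $Y=Z^{-1}O$. Then $\operatorname{tr}O=0$ and $OZ^{-1}O=Y^*Z^*Y$, so

$$\dot\Psi=\operatorname{Im}\operatorname{tr}(Z^{-1}\dot Z)\le\lambda_+\sin\alpha\,\big(\operatorname{Re}\operatorname{tr}Y-\|Y\|_F^2\big).$$

Finally let $J=\operatorname{diag}(I,-I)$ and $Y'=JYJ=-(\Delta-O)^{-1}O$. The resolvent identity gives $Y+Y'=2YY'$. Hence $|\operatorname{tr}Y|=|\operatorname{tr}YY'|\le\|Y\|_F^2$, and $\dot\Psi\le0$. ∎

### A.7 Global convergence with the energy gradient

Put $D=(\Sigma_1+sI)^{-1}$ and $S=\Sigma_2-RDR^\top$. The matrix $S$ is a Schur complement of $\Sigma+sP$, so $0\preceq S\preceq LI$. Differentiating the energy gives

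$$-\nabla\mathcal E=2\Sigma^2VD-2\Sigma VD(\Sigma_1^2+R^\top R)D+\beta\Sigma VD .$$

Its horizontal part is $-\operatorname{grad}\mathcal E=NG$, where

$$G=2SRD+R(2s\Sigma_1D^2+\beta D). \tag{8}$$

With $S,D,\Sigma_1$ held fixed, (8) applies to $R$ a positive semidefinite operator of norm at most $\Lambda$. Therefore $\|G\|_F^2\le\Lambda\langle R,G\rangle$.

Take a singular value decomposition $\eta G=\sum_jt_jz_jx_j^\top$. The polar step rotates $x_j$ toward $z_j$ through the angle $\arctan t_j$. Put $\rho_j=z_j^\top Rx_j$, so that $|\rho_j|\le L/2$. The increase of $\operatorname{tr}P\Sigma$ is at least

$$\sum_j\frac{2t_j\rho_j-Lt_j^2}{1+t_j^2}\ge\sum_j(2t_j\rho_j-2Lt_j^2)\ge\eta\langle R,G\rangle\ge0 .$$

So $\operatorname{tr}P(\Sigma-\bar\lambda I)$ never decreases. It gains more than $w/2$ per jump and has range $\sum_i|\lambda_i-\bar\lambda|$. This proves the jump bound and shows that $\langle R,G\rangle\to0$.

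After the last jump, every check sees a settled state. If the window contains no eigenvalue, its rank is $r^*$. At these checks $\Sigma_1\succeq\lambda_-I\succ0$, so (8) forces $R\to0$. Every limit point along the checks is then an invariant subspace of dimension $r^*$ with eigenvalues at least $\lambda_-$, which is the optimum. The monotone trace therefore tends to its maximum, whose maximizer is unique, and the whole sequence converges. This proves Theorem 5.2(1). ∎

### A.8 Sustained chatter

**The gain.** Let $\Sigma=\Sigma^0\oplus1$ on $\mathbb R^4\oplus\mathbb Re$. For a plane $U\subset\mathbb R^4$, use smooth local orthonormal frames to write

$$\Sigma^0-I=\begin{pmatrix}H&R^\top\\R&-K\end{pmatrix}.$$

We work where $H,K\succ0$. Let $\varrho(U)$ be the top eigenvalue of $M=H^{-1}R^\top K^{-1}R$. Let $x$ be a corresponding eigenvector with $x^\top Hx=1$, and put $z=K^{-1}Rx$. Where $\varrho=1$ is simple, $R^\top z=Hx$, and (7) gives

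$$d\varrho[G]=2z^\top\dot Rx-z^\top\dot Kz-x^\top\dot Hx=-4\big[(Rx)^\top Gx+z^\top GR^\top z\big]. \tag{9}$$

**A state where the gradient raises the gain.** Take

$$K=\frac1{32}\begin{pmatrix}3&1\\1&24\end{pmatrix},\qquad F=\frac1{32}\begin{pmatrix}1&-1\\-1&8\end{pmatrix},$$

so that $0\prec F\prec K$. Put $C=K^{-1/2}FK^{-1/2}$, $H=C(I-C)^{-1}$ and $R=K^{1/2}H^{1/2}$. These blocks define $\Sigma^0$ and a base plane $U_0$, at which $M=I$.

At $s=\beta=0$ we have $RDR^\top=F$ and $S=I-K-F=\operatorname{diag}(7/8,0)$. In particular $\Sigma^0\succeq0$. Up to a common normalization, choose $z=(1,5)^\top$ and $x=H^{-1/2}K^{1/2}z$. Then $Rx=Kz$ and $RDx=(K-F)z$. For the gradient (8), the bracket in (9) equals

$$2\big[(Kz)^\top S(K-F)z+z^\top SFz\big]=2\cdot\tfrac78\big(\tfrac14\cdot\tfrac38-\tfrac18\big)<0 .$$

Now add to $H$ a small positive multiple of the projector onto $x^\perp$. This preserves $\Sigma^0\succeq0$ and $Mx=x$, and moves the other eigenvalue of $M$ below one. Then take $s,\beta>0$ small. By continuity the bracket stays negative, so the gradient step raises $\varrho$ at $U_0$.

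**One cycle.** The planes of $\mathbb R^5$ near $U_0$ have the form

$$V(U,y)=\{v-(y^\top v)e:v\in U\},\qquad y\in U.$$

Ignore the thresholds for now, and consider the cycle consisting of a birth, a polar step, a death and another polar step. At $y=0$ both jumps move $e$, whose Ritz value $1$ is simple. The cycle is therefore a smooth map $(U,y,\eta)\mapsto(U',y')$. The reflection $e\mapsto-e$ shows that $U'$ and both jump values are even in $y$, while $y'$ is odd.

At $\eta=0$, to first order in $y$, the born vector is $e+y+n$. Here $n\in U^\perp$ maximizes $y^\top Hy+2n^\top Ry-n^\top Kn$, so $n=K^{-1}Ry$. The deleted vector is $e+y'+n$, where $y'$ minimizes the same form with $n$ fixed. So $y'=-H^{-1}R^\top n=-My$. In a chart, Taylor expansion yields

$$y'=-My+O(\eta|y|+|y|^3),\qquad U'=U+2\eta G(U)+\mathcal B_U(y)+O(\eta^2+|y|^4), \tag{10}$$

with $\mathcal B_U$ quadratic in $y$.

To compute $\mathcal B_{U_0}(x)$, take $y=ax$ and $\eta=0$. The $\mathbb R^4$ block of the projector onto $V(U,y)$ is $P_U-yy^\top+O(a^4)$, and $y'=-y+O(a^3)$. Adding the born line and subtracting the deleted line gives

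$$P_{U'}-P_U=a^2\big[(z+x)(z+x)^\top-(z-x)(z-x)^\top\big]+O(a^4).$$

Hence $\mathcal B_{U_0}(x)=2zx^\top$. By (9), $d\varrho[2zx^\top]=-8(|x|^2+|z|^2)<0$. On a small compact neighborhood of $U_0$, the smooth functions

$$c_1=2\,d\varrho[G(U)],\qquad c_2=-d\varrho[\mathcal B_U(x)]$$

are therefore positive, and the second eigenvalue $\varrho^\circ\ge0$ of $M$ is bounded away from one.

**Many cycles.** Write $y=ax+a^\circ x^\circ$ in smooth eigenvectors of $M$. Define

$$\xi=\log\frac{c_2a^2}{c_1\eta},\qquad\zeta=\frac{\varrho-1}{\sqrt\eta},\qquad\mathcal H=e^\xi-1-\xi+\frac{\zeta^2}{c_1}.$$

This is the conserved quantity of Damian et al. (2023) in our variables.

Suppose that $U$ lies in the neighborhood, $\mathcal H\le1$ and $|a^\circ|\le\eta$. Then $\xi$ and $\zeta$ are bounded, and $a^2$ is comparable to $\eta$. With uniform constants, (10) gives

$$a'=-\varrho a+O(\eta^{3/2}),\qquad a^{\circ\prime}=-\varrho^\circ a^\circ+O(\eta^{3/2}),\qquad\varrho'=\varrho+c_1\eta-c_2a^2+O(\eta^{3/2}).$$

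For small $\eta$, the bound $|a^\circ|\le\eta$ persists. Moreover $U'=U+O(\eta)$, and

$$\xi'=\xi+2\sqrt\eta\,\zeta+O(\eta),\qquad\zeta'=\zeta+\sqrt\eta\,c_1(1-e^\xi)+O(\eta).$$

The terms of order $\sqrt\eta$ cancel in $\mathcal H$, so $\mathcal H'=\mathcal H+O(\eta)$.

Start at $U_0$ with $\xi=\zeta=a^\circ=0$. By induction, the three suppositions hold for at least $c'/\eta$ cycles, where $c'>0$ is independent of $\eta$.

**The algorithm follows these cycles.** Throughout, births have value $1+2a^2+o(\eta)$ and deaths have value $1-2a^2+o(\eta)$, with $a^2\ge c''\eta$. For $\gamma=b(1)+2h$ we have $1<\lambda_-<\lambda_+=1+O(h)$. Taking $\eta=C_0h$ with $C_0$ large makes every one of these jumps admissible. The opposite jump is never admissible, because $H$ and $K$ stay uniformly positive definite.

Finally, $H,K\succ0$ makes $\Sigma^0-I$ invertible, so the window contains no eigenvalue for small $h$. The algorithm makes at least $c'/(C_0h)$ jumps, which proves Theorem 5.2(2). ∎
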